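\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ef}{\mathcal{E}_f}
\newcommand{\Eg}{\mathcal{E}_g}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\ccv}{\mathrm{CCV}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Vio}{\mathsf{Vio}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\lo}{\underline{\ell}}
\newcommand{\tO}{\tilde O}

\title{All Achievable Regret and Violation Guarantees for\\
Optimistic Contextual Bandits with Adversarial Constraints}
\author{Claude}
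\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial contextual bandits with a risk constraint in every round. The learner
receives predictions of the losses and of the risks, with cumulative squared errors $\Ef$ and $\Eg$.
Lekeufack and Jordan obtained regret $\tO(\sqrt{\Ef}\,T^{1/3})$ and cumulative violation
$\tO(\sqrt{\Eg}\,T^{1/3})$ when $\Eg$ is known. We determine, up to logarithmic factors, every
guarantee that can be achieved in this problem. We give an algorithm with three parameters, and show
that any learner is matched by one choice of them, in regret and in violation, at all error levels
simultaneously. When the errors are known, regret $\tO(\min\{\sqrt T,\sqrt{\Ef}\,T^{1/4}\})$ and
violation $\tO(\min\{\sqrt T,\sqrt{\Eg}\,T^{1/4}\})$ are attainable and optimal, and we find the whole
frontier along which violation can be exchanged for regret. When $\Eg$ is unknown, the earlier
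guarantee is impossible: a learner whose regret is always $O(\sqrt T)$ has violation
$\Omega(\sqrt T)$ on some instance with perfect predictions. A smaller violation can be enforced with
probability one, whatever the predictions. Errors in the predicted risks are then paid for in regret,
at a price that has two discontinuities.
\end{abstract}

\section{Introduction}

In Constrained Online Convex Optimization (COCO), a learner commits to a decision before it sees the
loss and the constraint of the round. It is judged by its \emph{regret} against the best decision
that is feasible in every round, and by its \emph{cumulative constraint violation} (CCV).
\citet{sinha2024} showed that both can be held to $\tO(\sqrt T)$ over $T$ rounds.
\citet{lj2024} asked how much a learner gains from predictions. With full information, they showed
that $T$ can be replaced by the cumulative squared error $\Ef$ of the loss predictions in the regret,
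and by the error $\Eg$ of the constraint predictions in the violation. Neither error has to be known
in advance.

They also posed the question for \emph{adversarial contextual bandits with risk constraints}
\citep{sun2017}. Here the learner sees the loss and the risk of the chosen action only, so it cannot
find out whether an action is safe without taking it. Their algorithm has regret
$\tO(\sqrt{\Ef}\,T^{1/3})$ and violation $\tO(\sqrt{\Eg}\,T^{1/3})$, and it needs a bound on $\Eg$.
This leaves three questions. What are the optimal rates? How much safety can be bought with
additional regret? Can one do without the bound on $\Eg$? On the last point, they observe that the
doubling trick is unavailable because the errors are not observed, and they suggest estimating the
errors heuristically.

Our main result addresses all three questions. \emph{We give a three-parameter family of algorithms
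that contains, up to logarithmic factors, a match for every learner, in both regret and violation and
at every pair of prediction errors at once.} In the following summary we hide the dependence on the
numbers of actions and policies, as well as additive logarithmic terms.
\begin{enumerate}
\item We characterize all achievable guarantees (Theorems~\ref{thm:upper} and~\ref{thm:complete}).
The parameters are the regret $A$ and the violation $V$ under perfect predictions, and a cap $W$ on
the violation. Up to a logarithm, the cap holds with probability one, however wrong the predictions
are.
\item For known errors, we improve $T^{1/3}$ to the optimal $T^{1/4}$, and the worst-case rate
$T^{5/6}$ to $\sqrt T$. Accepting more regret does not reduce the violation until the regret $R$
reaches $\sqrt T$. From there on, the optimal violation is
\[
\min\Big\{\frac TR,\ \sqrt{\Eg}\,\max\Big\{\frac{T}{R^{3/2}},\,1\Big\}\Big\}.
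\]
These rates are also tight in the number of actions and in the logarithm of the number of policies
(Theorem~\ref{thm:known}).
\item The bound on $\Eg$ cannot be dispensed with. A learner whose regret is at most $R\ge\sqrt T$
regardless of $\Eg$ has violation $\Omega(T/R)$ on an instance with \emph{perfect} predictions
(Corollary~\ref{cor:noadapt}).
\item A learner that keeps its violation below $V\ll\sqrt T$ pays for $\Eg$ in regret. The optimal
price is zero up to $\Eg\approx V^2/\sqrt T$, where it jumps to $\sqrt T$. It then grows as
$\Eg^{1/3}$. If $V\ll T^{1/3}$, it jumps again at $\Eg\approx V^2$, from $T^{2/3}$ to its final value
$T/V$.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model.
Section~\ref{sec:alg} gives the algorithm and its guarantees, Section~\ref{sec:lower} the matching
lower bounds, and Section~\ref{sec:known} the frontier for known errors. The longer proofs are in
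the appendices.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Reference} & \textbf{Needs} & \textbf{Regret} & \textbf{Violation} & \textbf{Tight}\\
\hline
\citet{sun2017} & -- & $\sqrt T$ & $T^{3/4}$ & \\
\hline
\citet{wei2020} & $\Ef$ & $\min\{\sqrt T,\sqrt{\Ef}\,T^{1/4}\}$ & no constraints & yes\\
\hline
\citet{lj2024} & $\Eg$ & $\sqrt{\Ef}\,T^{1/3}$ & $\sqrt{\Eg}\,T^{1/3}$ & no\\
\hline
Theorem~\ref{thm:known} & $\Ef,\Eg$ & $\min\{\sqrt T,\sqrt{\Ef}\,T^{1/4}\}$ &
$\min\{\sqrt T,\sqrt{\Eg}\,T^{1/4}\}$ & yes\\
Theorem~\ref{thm:known} & -- & any $R\ge\sqrt T$ & $T/R$ & yes\\
Theorems~\ref{thm:upper} and~\ref{thm:complete} & -- & $\mathcal R_\theta(\Ef,\Eg)$ &
$\mathcal V_\theta(\Eg)$ & yes\\
\hline
\end{tabular}
\caption{Guarantees for adversarial contextual bandits, without logarithmic terms and the dependence
on the numbers of actions and policies. The functions $\mathcal R_\theta$ and $\mathcal V_\theta$ are
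defined in \eqref{eq:profiles}. \citet{sun2017} bound the signed violation and compete with mixtures
of policies, so their criterion differs from ours.}
\label{tab}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Constrained OCO}
\citet{mannor2009} showed that one cannot compete with decisions that are feasible only on average,
so the usual benchmark is feasible in every round. \citet{sinha2024} run an unconstrained learner on a
Lagrangian whose multiplier grows exponentially with the past violation. Our meta-algorithm is a
version of their idea with restarts. \citet{bala2026} study when the violation can be pushed below
$\sqrt T$ with full information.

\paragraph{Optimistic COCO}
Regret bounds in terms of prediction errors go back to \citet{chiang2012} and \citet{rakhlin2013}.
\citet{lj2024} brought them to adversarial constraints, and \citet{abdullah2026a,abdullah2026b}
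extended that work to losses with memory. In the full-information results of these papers the
prediction errors are observed, which makes a doubling trick possible.

\paragraph{Contextual Bandits with Predictions}
Without constraints, EXP4 has regret of order $\sqrt T$ \citep{auer2002}. \citet{wei2020} proved
that the minimax regret for known $\Ef$ is $\min\{\sqrt T,\sqrt{\Ef}\,T^{1/4}\}$. For unknown $\Ef$
they showed that this rate is unattainable and obtained $\sqrt{\Ef}\,T^{1/3}$, using the algorithm on
which \citet{lj2024} build. Our lower bound for loss errors adapts their construction, and we control
the bias of truncation by the same AM--GM argument. We use neither their forced exploration nor their
action remapping. For ordinary bandits, \citet{lattimore2015} characterized all achievable vectors of
worst-case regrets against the individual arms, a question similar in spirit to ours.

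\paragraph{Constrained Bandits}
\citet{sun2017} introduced adversarial risk constraints for contextual bandits. \citet{sarkar2026}
assume stochastic rewards and costs with realizable means, and obtain square-root regret and violation
from a regression oracle when the benchmark is almost surely feasible. \citet{stradi2026} treat
adversarial constraints without contexts. Our prediction-free trade-off between $R$ and $T/R$
resembles the trade-off between the two kinds of mistakes in apple tasting \citep{helmbold2000}, where
block-structured hard instances are standard \citep[see also][]{chase2024}. Table~\ref{tab} compares
the closest results.

\paragraph{Algorithmic Tools}
We use three existing devices. The first is mirror descent with a separate learning rate for each
expert \citep{bubeck2017,chen2021}. The second is the freezing of low-probability actions
\citep{allenberg2006,lykouris2018}. The third is plurality voting with elimination \citep{auer1999}.
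Our contribution on the algorithmic side is to couple the learning rates, the trust placed in each
prediction, and the freezing rule so that one algorithm is optimal at all error levels.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setup and notation}

There are $K\ge2$ actions, a known horizon $T$, a safety threshold $\alpha\in[0,1)$, and a class $\Pi$
of $M\ge2$ policies $\pi:\mathcal S\to[K]$. An \emph{instance} is a sequence, fixed in advance, of
contexts $s_t\in\mathcal S$, losses and risks $\ell_t,c_t\in[0,1]^K$, and predictions
$\hat\ell_t,\hat c_t\in[0,1]^K$. Round $t$ goes as follows.
\begin{enumerate}
\item The learner is shown $s_t$, $\hat\ell_t$ and $\hat c_t$.
\item It draws an action $a_t$.
\item It is shown $\ell_t[a_t]$ and $c_t[a_t]$.
\end{enumerate}
Let $v_t[a]:=(c_t[a]-\alpha)_+$ and $\hat v_t[a]:=(\hat c_t[a]-\alpha)_+$. A policy is \emph{safe} if
$v_t[\pi(s_t)]=0$ for all $t$. We measure
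\[
\regret_T:=\max_{\pi\text{ safe}}\EE\sum_{t=1}^T\big(\ell_t[a_t]-\ell_t[\pi(s_t)]\big),
\qquad
\ccv_T:=\sum_{t=1}^Tv_t[a_t].
\]
The prediction errors are
\[
\Ef:=\sum_{t=1}^T\|\ell_t-\hat\ell_t\|_\infty^2,\qquad
\Eg:=\sum_{t=1}^T\|v_t-\hat v_t\|_\infty^2\le\sum_{t=1}^T\|c_t-\hat c_t\|_\infty^2 .
\]
Both lie in $[0,T]$. We write $\EE_t$ for the expectation given the history before $a_t$ is drawn, and
set
\[
L:=\log(8MT^2),\qquad d:=KL,\qquad N:=dT,\qquad J:=\lceil\log_2T\rceil .
\]
Thus $\sqrt N$ is essentially the regret of EXP4. Our bounds use four non-decreasing functions of
$E\ge0$:
\begin{align*}
\varphi(E)&:=\min\{\sqrt N,\ \sqrt E\,N^{1/4}\}, &
G_V(E)&:=\ind{V<\varphi(E)}\min\Big\{\frac NV,\Big(\frac{N^2E}{V^2}\Big)^{1/3}\Big\},\\
F_A(E)&:=\min\Big\{\frac NA,\Big(\frac{NE^2}{A}\Big)^{1/3}\Big\}, &
H_W(E)&:=\ind{W<\sqrt{dE}}\,\frac NW .
\end{align*}
A triple $\theta=(A,V,W)$ is \emph{valid} if $d\le A\le\sqrt N$ and $d\le V\le W\le\sqrt N$. For a
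valid triple, define
\begin{equation}\label{eq:profiles}
\begin{split}
\mathcal R_\theta(E_f,E_g)&:=A+F_A(E_f)+G_V(E_g)+H_W(E_g),\\
\mathcal V_\theta(E_g)&:=V+\min\{W,\sqrt{dE_g}\}.
\end{split}
\end{equation}

\subsection{Assumptions}

The first assumption is in force throughout. The second is used only for lower bounds.

\begin{assumption}[Feasibility and horizon]\label{ass:feas}
Every instance has a safe policy, and $T\ge2d$.
\end{assumption}

If $T<2d$, every learner has regret and violation below $2d$. Note that $L\ge4$, $d\ge8$,
$d\le\sqrt N$ and $J\le L$.

\begin{assumption}[Unrestricted advice]\label{ass:rich}
$M\ge KT$, $\mathcal S=[K]^M$, the $i$-th policy is $s\mapsto s_i$, and $\alpha=0$.
\end{assumption}

This is the usual model of bandits with expert advice. The choice $\alpha=0$ is a normalization, since
the risks $c_t$ can be replaced by $\alpha+(1-\alpha)c_t$.

\begin{remark}
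Our upper bounds cover randomized policies when the benchmark puts all its mass on safe actions: sample
the recommendations and condition on them. A benchmark that is safe only in expectation cannot be
allowed with this definition of $\ccv_T$. Indeed, let $\alpha=1/2$ and let $c_t$ be $(1,0)$ or $(0,1)$
according to an unpredictable fair coin. The uniform policy is safe in expectation, but every learner
has $\EE[\ccv_T]=T/4$.
\end{remark}

\section{Meta-Algorithm for Optimistic Constrained Bandits}\label{sec:alg}

We first describe a base algorithm that attaches a fixed price $\lambda$ to violations. The
meta-algorithm then raises the price geometrically. Both receive in each round an \emph{alarm} vector
$h_t\in[0,1]^K$. This is the predicted violation $\hat v_t$ as long as the predictions are in use, and
the all-ones vector afterwards.

\subsection{A fixed price}

The base algorithm has a regret allowance $\Gamma\ge d$ and a violation allowance $V\in[d,\sqrt N]$,
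and it sets $\lambda:=\Gamma/V$. It keeps $J+1$ \emph{copies} $e=(\pi,i)$, $0\le i\le J$, of each
policy, with parameters
\[
B_e:=2^i\Gamma,\qquad \beta_e:=\frac{B_e}{L},\qquad
\sigma_e:=\sqrt{\frac{\Gamma B_e}{N}},\qquad \tau_e:=\frac VN\max\{B_e,\sqrt N\}.
\]
Copy $e$ has learning rate $1/\beta_e$. It supposes that its loss may be $\sigma_e$ lower than
predicted, and it ignores alarms up to $\tau_e$. Copies that trust the predictions less therefore learn
more slowly. In round $t$ we write $e\to a$ if $e=(\pi,i)$ and $\pi(s_t)=a$.

For a nonzero vector $w\ge0$ indexed by copies, let $\mathcal P(w)[e]:=w[e]\exp(-\zeta/\beta_e)$, where
$\zeta$ is the unique real number that makes $\mathcal P(w)$ a probability vector. Products and
exponentials of vectors are taken coordinatewise.

\begin{algorithm}[t]
\caption{\textsc{Base}$(\Gamma,V)$}\label{alg:base}
\begin{algorithmic}[1]
\State Start from the distribution $\tilde q[(\pi,i)]\propto4^{-i}$.
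\For{each round $t$}
\State Receive $s_t,\hat\ell_t,h_t$. For every $a$ and every $e\to a$, set
\[
\lo_t[e]:=(\hat\ell_t[a]-\sigma_e)_+,\qquad
\kappa_t[e]:=\min\{1,\lambda h_t[a]\}\,\ind{h_t[a]>\tau_e}.
\]
\State $q_t:=\mathcal P\big(\tilde q_t\exp(-(\lo_t+\kappa_t)/\beta)\big)$.
\State $\mu_t[a]:=\sum_{e\to a}q_t[e]$ and $Z_t[a]:=\sum_{e\to a}\beta_eq_t[e]$. Pick
$a_t^\circ\in\arg\max_a\mu_t[a]$.
\State Freeze the actions in $\mathcal F_t:=\{a:\lambda h_t[a]>\max\{1,Z_t[a]\}\}$.
\State Obtain $p_t$ from $\mu_t$ by moving the mass of $\mathcal F_t$ to $a_t^\circ$. Play $a_t\sim p_t$.
\State $I_t:=\ind{v_t[a_t]>0}$. Record the \emph{charge} $\gamma_t:=I_t\,(h_t[a_t]+V\mu_t[a_t]/L)$.
\State $r_t[e]:=\ind{e\to a_t}\,(\ell_t[a_t]-\lo_t[e])_+/p_t[a_t]$.
\State $w_t:=q_t\exp(-r_t/\beta)$. If $I_t=1$, reset $w_t[e]:=0$ for all $e\to a_t$.
\State $\tilde q_{t+1}:=\mathcal P(w_t)$.
\EndFor
\end{algorithmic}
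\end{algorithm}

Algorithm~\ref{alg:base} never removes a copy of a safe policy, so $w_t\ne0$. It stores $O(M\log T)$
weights and solves two monotone scalar equations per round.

The quantity $Z_t[a]$ is the progress that mirror descent makes, in units of regret, if $a$ proves
unsafe and its supporters are removed. An action is frozen when the price of its alarm exceeds both
this progress and the largest possible saving in loss. Since $\beta_e\ge\Gamma/L$,
\begin{equation}\label{eq:Z}
Z_t[a]\ge\frac{\Gamma}{L}\mu_t[a]\quad\text{for all }a,\qquad\text{and so}\qquad
Z_t[a_t^\circ]\ge\frac\Gamma d\ge\lambda .
\end{equation}
In particular $a_t^\circ$ is never frozen. The next lemma is the key to the analysis. It says that the
penalties $\kappa_t$ cover both the cost of freezing and the part of the alarms that elimination does
not pay for, even though many copies are exempt from the penalty.

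\begin{lemma}[Freezing]\label{lem:freeze}
In every round,
\[
\sum_ap_t[a]\,(\lambda h_t[a]-Z_t[a])_++\sum_{a\in\mathcal F_t}\mu_t[a]
\ \le\ \ip{\kappa_t}{q_t}+\frac\Gamma T .
\]
\end{lemma}

\begin{proof}
Fix an action $a$, and write $h,Z,\mu$ for $h_t[a],Z_t[a],\mu_t[a]$. If $\lambda h\le Z$, then $a$
contributes nothing to the left side. By \eqref{eq:Z} this covers $a_t^\circ$.

Suppose that $\lambda h>Z$. If $\lambda h>1$, then $a$ is frozen and contributes $\mu$. Otherwise
$p_t[a]=\mu$, and $a$ contributes at most $\lambda h\mu$. In both cases the contribution is at most
\[
\min\{1,\lambda h\}\,\mu=\sum_{e\to a}\kappa_t[e]q_t[e]+\min\{1,\lambda h\}\,\mu',
\]
where $\mu'$ is the mass of the copies $e\to a$ with $\tau_e\ge h$. It remains to show that the last
term is at most $\Gamma L/N=\Gamma/(KT)$.

If $h>V/\sqrt N$, each of these copies has $B_e\ge hN/V$. Hence $\lambda h>Z\ge\mu'hN/(VL)$, which gives
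$\mu'<\Gamma L/N$. If $h\le V/\sqrt N$, then \eqref{eq:Z} gives $\mu'<\lambda hL/\Gamma$, and
\[
\lambda h\mu'\le\frac{\lambda^2h^2L}{\Gamma}\le\frac{\lambda^2V^2L}{N\Gamma}=\frac{\Gamma L}{N}.
\qedhere
\]
\end{proof}

\begin{lemma}[Regret and charge at a fixed price]\label{lem:base}
Let $\pi^\star$ be safe, and suppose that $\sum_{t=1}^Th_t[\pi^\star(s_t)]^2\le E$. Start
Algorithm~\ref{alg:base} in any round and end it at any stopping time. Then, summing over the rounds
of this run,
\[
\EE\sum_t\Big(\ell_t[a_t]-\ell_t[\pi^\star(s_t)]+\frac{\Gamma}{4V}\gamma_t\Big)
\le5\Gamma+4F_\Gamma(\Ef)+4G_V(E).
\]
\end{lemma}

The proof is in Appendix~\ref{app:base}; here is the idea. Competing with a copy $e$ of $\pi^\star$
costs $B_e$ for the prior, at most $\Ef/(4\sigma_e)$ for trusting the loss predictions, and the
penalties $\sum_t\kappa_t[e]$. These penalties are at most $\lambda E/\tau_e$, and also at most
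$E/\tau_e^2$. The first bound is absorbed by $\Gamma$ as long as $E\le V^2/\sqrt N$. Beyond that point we
use the second. Optimizing over $e$ gives $F_\Gamma$ and $G_V$.

\subsection{Raising the price}

\begin{algorithm}[t]
\caption{Meta-algorithm with a valid triple $(A,V,W)$}\label{alg:meta}
\begin{algorithmic}[1]
\Procedure{Phases}{$A,V$}
\For{$j=0,\dots,J-1$}
\State Run a fresh \textsc{Base}$(2^jA,V)$ until its charges sum to at least $40V$. \Comment{phase $j$}
\EndFor
\State Set $\Pi':=\Pi$. \Comment{phase $J$}
\For{each remaining round $t$}
\State Play an action $a_t$ recommended by the most policies in $\Pi'$.
\State $\gamma_t:=\ind{v_t[a_t]>0}$. If $\gamma_t=1$, delete those policies from $\Pi'$.
\EndFor
\EndProcedure
\Statex
\State \emph{Stage 1.} Run \textsc{Phases}$(A,V)$ with $h_t=\hat v_t$ until the total violation exceeds $45JW$.
\State \emph{Stage 2.} Run \textsc{Phases}$(\sqrt N,W)$ with $h_t=(1,\dots,1)$ in the remaining rounds.
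\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:base}, a run that accumulates a large charge gains on the benchmark.
Algorithm~\ref{alg:meta} spends this gain on a restart at twice the price.

\begin{lemma}[Phases]\label{lem:phases}
Let $A\ge d$ and $V\in[d,\sqrt N]$, and let $\pi^\star$ and $E$ be as in Lemma~\ref{lem:base}. Start
\textsc{Phases}$(A,V)$ in any round and end it at any stopping time. Then $\sum_t\gamma_t\le42JV$ with
probability one, and
\[
\EE\sum_t\big(\ell_t[a_t]-\ell_t[\pi^\star(s_t)]\big)\le5A+20F_A(\Ef)+4JG_V(E).
\]
\end{lemma}

\begin{proof}
A single charge is at most $1+V/L\le V$, so each phase $j<J$ is charged at most $41V$. In phase $J$,
each charge deletes at least a $1/K$ fraction of $\Pi'$, and $\pi^\star$ survives. That phase is
therefore charged at most $K\log M\le V$. This proves the first claim.

Let $P_j$ be the probability that a round of phase $j$ is played, and let $X_j$ be the regret against
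$\pi^\star$ in that phase. Phase $j+1$ is played only if phase $j$ was charged at least $40V$.
Applying Lemma~\ref{lem:base} conditionally on the history at the start of phase $j<J$ gives
\[
\EE X_j\le P_j\big(5\cdot2^jA+4F_{2^jA}(\Ef)+4G_V(E)\big)-5\cdot2^{j+1}A\,P_{j+1}.
\]
Also $\EE X_J\le TP_J\le5\cdot2^JA\,P_J$. The terms $5\cdot2^jAP_j$ telescope to at most $5A$. Finally,
$F_{2^jA}\le2^{-j/3}F_A$ and $\sum_{j\ge0}2^{-j/3}<5$.
\end{proof}

\begin{theorem}[Regret and CCV guarantees]\label{thm:upper}
For every valid triple $\theta=(A,V,W)$ and every instance, Algorithm~\ref{alg:meta} satisfies
\begin{align*}
\regret_T&\le6A+20F_A(\Ef)+4JG_V(\Eg)+29JH_W(\Eg)\ \le\ 29J\,\mathcal R_\theta(\Ef,\Eg),\\
\EE[\ccv_T]&\le88J\,\mathcal V_\theta(\Eg).
\end{align*}
Moreover, $\ccv_T\le88JW$ with probability one. The algorithm does not use $\Ef$ or $\Eg$.
\end{theorem}

\begin{proof}
Let $C_1$ and $C_2$ be the violations in the two stages.

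\emph{Violation in Stage 1.} Fix $x\ge V$, and let $\delta_t:=\|v_t-\hat v_t\|_\infty$. In the rounds of
Stage~1 that belong to a phase $j<J$, put
\[
\omega_t:=\delta_t\,\ind{\mu_t[a_t]<L\delta_t/x}.
\]
Put $\omega_t:=0$ in all other rounds. Every round of Stage~1 satisfies
$v_t[a_t]\le(x/V)\gamma_t+\omega_t$. This is clear in phase $J$ and when $I_t=0$. When $I_t=1$, it follows
from $v_t[a_t]\le h_t[a_t]+\delta_t$ and $\delta_t\le x\mu_t[a_t]/L+\omega_t$.

The indicator in $\omega_t$ vanishes at $a_t^\circ$, because $\mu_t[a_t^\circ]\ge1/K\ge L/x$. Every other
action has $p_t[a]\le\mu_t[a]$. Together with Lemma~\ref{lem:phases}, this gives
\begin{equation}\label{eq:C1}
C_1\le42Jx+\sum_t\omega_t,\qquad \EE_t\,\omega_t\le\frac{d\delta_t^2}{x},\qquad 0\le\omega_t\le1 .
\end{equation}

\emph{Total violation.} In Stage~2 we have $v_t[a_t]\le\gamma_t$, so $C_2\le42JW$. Since
$C_1\le45JW+1$, we always have $\ccv_T\le88JW$. Stage~2 is entered only if $C_1>45JW$, so also
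$\ccv_T\le2C_1$. Taking $x=\max\{V,\sqrt{d\Eg}\}$ in \eqref{eq:C1} gives $\EE[\ccv_T]\le86Jx$. The bound on
the expectation follows from $\min\{W,x\}\le\mathcal V_\theta(\Eg)$.

\emph{Regret.} A safe policy $\pi^\star$ has $\sum_t\hat v_t[\pi^\star(s_t)]^2\le\Eg$. By
Lemma~\ref{lem:phases}, Stage~1 contributes at most $5A+20F_A(\Ef)+4JG_V(\Eg)$. By the same lemma with
$E=T$, Stage~2 contributes at most $25\sqrt N+4JN/W\le29JN/W$. This settles the case $W<\sqrt{d\Eg}$.

If $W\ge\sqrt{d\Eg}$, take $x=W$ in \eqref{eq:C1}. Since $\exp(\omega)\le1+2\omega$ on $[0,1]$, we have
\[
\EE\exp\Big(\sum_t\omega_t\Big)\le\exp(2d\Eg/W)\le\exp(2W).
\]
Entering Stage~2 requires $\sum_t\omega_t>3JW$, which has probability at most $\exp(2W-3JW)\le1/T$. In
this case Stage~2 contributes at most $1\le A$.
\end{proof}

\begin{remark}\label{rem:jumps}
For $V=W<\sqrt N$, the regret caused by errors in the predicted risks is of order
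\[
G_V(\Eg)+H_V(\Eg)\asymp
\begin{cases}
0, & \Eg\le V^2/\sqrt N,\\
\min\{N/V,\ (N^2\Eg/V^2)^{1/3}\}, & V^2/\sqrt N<\Eg\le V^2/d,\\
N/V, & \Eg>V^2/d.
\end{cases}
\]
At the first threshold it jumps from $0$ to $\sqrt N$. If $V\ll(Nd)^{1/3}$, it jumps at the second from
$(N^2/d)^{1/3}$ to $N/V$. The next section shows that both jumps belong to the problem itself.
\end{remark}

\section{Lower bounds}\label{sec:lower}

Fix any learner. It may be randomized and may depend on $T$, $K$ and $M$. Let $\Reg(E_f,E_g)$ and
$\Vio(E_f,E_g)$ be the suprema of its $\regret_T$ and of its $\EE[\ccv_T]$ over the instances with
$\Ef\le E_f$ and $\Eg\le E_g$. Both functions are non-negative and non-decreasing. They are the best
guarantees in terms of the two errors that hold for this learner.

\begin{theorem}[The family is complete]\label{thm:complete}
Under Assumption~\ref{ass:rich}, for every learner there is a valid triple $\theta$ such that, for all
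$E_f,E_g\in[0,T]$,
\[
\mathcal R_\theta(E_f,E_g)\le273L\,\big(d+\Reg(E_f,E_g)\big),\qquad
\mathcal V_\theta(E_g)\le128\sqrt L\,\big(d+\Vio(E_f,E_g)\big).
\]
Consequently, Algorithm~\ref{alg:meta} with this $\theta$ satisfies, on every instance,
\[
\regret_T=O\big(L^2(d+\Reg(\Ef,\Eg))\big),\qquad \EE[\ccv_T]=O\big(L^2(d+\Vio(\Ef,\Eg))\big).
\]
\end{theorem}

The proof, in Appendix~\ref{app:complete}, uses one construction for each of the functions $F$, $G$ and
$H$. In all three, time is cut into blocks, and a \emph{cell} is a pair consisting of a block and a
non-default action. Each cell has a policy that departs from the default action only in that cell.
Under the \emph{null} instance, no cell is both safe and better than the default. Under the
\emph{alternative}, one random cell is. A learner can detect the alternative only by sampling most
cells, and it pays for this under the null.

\begin{lemma}[Hard instances]\label{lem:hard}
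Let $\alpha=0$, let $T$ be any horizon, let $S:=KT$, and let $K\le y\le\sqrt S/2$. There are
recommendations for at most $S$ policies, and an integer $n$ with
\[
y/2\le S/(8y)\le n\le S/y,
\]
with the following property. In each case below there are a random null instance and a random
alternative instance, each with a designated safe policy. For a given learner, let $R_0$ and $R_1$ be
the expected regrets against these policies, and let $U_0$ be the expected violation under the null.
Then for every learner the stated relations hold for some $z\ge0$.
\begin{enumerate}[label=\alph*.]
\item \emph{(Overestimated loss.)} Let $0<\sigma\le1/2$. The null has perfect predictions. The
alternative has $\Ef\le4n\sigma^2$ and $\Eg=0$. We have $R_0=\sigma z$ and $R_1\ge n\sigma(1-z/y)_+$.
\item \emph{(False alarms.)} Let $0<\tau\le1$. The null has perfect predictions. The alternative has
$\Ef=0$ and $\Eg\le n\tau^2$. We have
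\begin{equation}\label{eq:hard}
U_0=\tau z,\qquad R_0\ge-\frac{2nz}{y},\qquad R_1\ge n\Big(\frac78-\frac{3z}{y}\Big).
\end{equation}
\item \emph{(Missed alarms.)} Let $0<\tau\le1$. Both instances have $\Ef=0$ and $\Eg\le20\tau^2y^2/K$, and
\eqref{eq:hard} holds.
\end{enumerate}
The bounds on the errors hold for every realization of the instances.
\end{lemma}

The proof is in Appendix~\ref{app:hard}. In cases b and c the learner \emph{gains} on the benchmark
whenever it plays an action that might be unsafe. The constructions are arranged so that these gains
do not cancel the regret.

Take $\sigma=2A/y$ in case a, $\tau=8V_0/y$ in case b, and $\tau=1$ in case c. The hypotheses below then
force $z\le y/2$ in case a and $z\le y/8$ in the other two. For $K\le y\le\sqrt S/2$ and $A,V_0>0$, we obtain
\begin{align}
\Reg(0,0)\le A\le y/4\quad&\Longrightarrow\quad\Reg(16SA^2/y^3,\,0)\ge SA/(8y^2),\label{eq:La}\\
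\Vio(0,0)\le V_0\le y/8\quad&\Longrightarrow\quad\Reg(0,\,64SV_0^2/y^3)\ge S/(16y),\label{eq:Lb}\\
\Vio(0,20y^2/K)\le y/8\quad&\Longrightarrow\quad\Reg(0,\,20y^2/K)\ge S/(16y).\label{eq:Lc}
\end{align}

\begin{corollary}[No adaptation to an unknown $\Eg$]\label{cor:noadapt}
Under Assumption~\ref{ass:rich}, let $0<R\le T/17$. Suppose that a learner has regret at most $R$ on
every instance with $\Ef=0$. Then on some instance with $\Ef=\Eg=0$,
\[
\EE[\ccv_T]\ge\min\Big\{\frac{\sqrt{KT}}{16},\ \frac{KT}{136R}\Big\}.
\]
\end{corollary}

\begin{proof}
Let $y:=\min\{\sqrt S/2,\,S/(17R)\}$, which is at least $K$. If $\Vio(0,0)\le y/8$, then \eqref{eq:Lb} with
$V_0=y/8$ shows that the worst-case regret for $\Ef=0$ is at least $S/(16y)>R$. This is a contradiction.
\end{proof}

In particular, fix $K$ and let $M=KT$. No single learner has regret $\tO((1+\sqrt{\Ef})T^{1/3})$ and
violation $\tO((1+\sqrt{\Eg})T^{1/3})$ on all instances. Hence no method of estimating $\Eg$ can remove
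this parameter from the bandit theorem of \citet{lj2024}.

\section{Guarantees for known prediction errors}\label{sec:known}

Suppose now that bounds $E_f,E_g\in[0,T]$ on the errors are given. For a regret target $R\ge0$, put
$\bar R:=\max\{R,\sqrt N\}$ and
\[
V^\star(R):=\min\Big\{\frac{N}{\bar R},\ \sqrt{E_g}\,\max\Big\{\frac{N}{\bar R^{3/2}},\ \sqrt d\Big\}\Big\}.
\]
For $R\le\sqrt N$ this equals $\varphi(E_g)$. Theorem~\ref{thm:complete} treats $\log M$ as a logarithmic
factor. The next theorem loses only logarithms of $KT$, so it remains tight for exponentially large
policy classes.

\begin{theorem}[The regret--violation frontier]\label{thm:known}
There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}[label=\alph*.]
\item Let $R\ge A:=\max\{d,\varphi(E_f)\}$, and let $V=W=\max\{d,V^\star(R)\}$. Algorithm~\ref{alg:meta} has
$\regret_T\le116JR$ whenever $\Ef\le E_f$ and $\Eg\le E_g$. On every instance, with probability one, it has
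$\ccv_T\le88J\max\{d,V^\star(R)\}$.
\item Under Assumption~\ref{ass:rich}, every learner with $\Reg(E_f,E_g)\le R$ satisfies
\[
R\ge\frac{c\,\varphi(E_f)}{\log(KT)},\qquad d+\Vio(E_f,E_g)\ge\frac{c\,V^\star(R)}{\log(KT)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part b is proved in Appendix~\ref{app:known}. For part a, the triple is valid, and $A\ge\varphi(E_f)$
implies $F_A(E_f)\le A\le R$. If $R\le\sqrt N$, then $V\ge\varphi(E_g)\ge\sqrt{dE_g}$, so
$G_V(E_g)=H_V(E_g)=0$. If $R>\sqrt N$, there are two cases. When $V\ge N/R$, both $G_V(E_g)$ and $H_V(E_g)$
are at most $R$. Otherwise $V\ge N\sqrt{E_g}/R^{3/2}$ and $V\ge\sqrt{dE_g}$, so $G_V(E_g)\le R$ and
$H_V(E_g)=0$. Thus $\mathcal R_\theta(E_f,E_g)\le4R$, and Theorem~\ref{thm:upper} applies.
\end{proof}

The smallest target $R$ in part a gives
\begin{align*}
\regret_T&=\tO\Big(K\log M+\min\big\{\sqrt{KT\log M},\ \sqrt{E_f}\,(KT\log M)^{1/4}\big\}\Big),\\
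\ccv_T&=\tO\Big(K\log M+\min\big\{\sqrt{KT\log M},\ \sqrt{E_g}\,(KT\log M)^{1/4}\big\}\Big).
\end{align*}
The corresponding factor in \citet{lj2024} is $(TK^2\log M)^{1/3}$, and their violation bound holds in
expectation and requires $E_g$ to be a correct bound. Ours holds surely and does not require this.

\begin{remark}
The choice $E_f=E_g=T$ is the problem without predictions. There, for every $R\ge\sqrt N$, the optimal
violation is $N/R$, up to logarithmic factors and an additive $d$.
\end{remark}

\section{Conclusion}

Up to logarithmic factors, the guarantees attainable in optimistic contextual bandits with adversarial
constraints are those in \eqref{eq:profiles}. With full information, errors in the predicted constraints
affect only the violation. With bandit feedback, a learner whose regret is unaffected by those errors
must test the alarms, and it incurs violation even when they are all correct.

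Several questions remain. Our regret bounds hold in expectation against an oblivious adversary, and the
running time is linear in $M$. The lower bounds concern unrestricted advice, and structured policy
classes may allow better rates. Finally, elimination relies on exact observations of the risk and on a
perfectly safe benchmark. We do not know the corresponding characterization when either is relaxed.

\begin{thebibliography}{99}

\bibitem[Abdullah et~al.(2026a)]{abdullah2026a}
M.~Abdullah, G.~Iosifidis, S.~E. Elayoubi, and T.~Chahed.
Constrained online convex optimization with memory and predictions. arXiv:2603.21375, 2026a.

\bibitem[Abdullah et~al.(2026b)]{abdullah2026b}
M.~Abdullah, G.~Iosifidis, S.~E. Elayoubi, and T.~Chahed.
Dynamic optimistic constrained OCO with memory via delay equivalence. arXiv:2611.08302, 2026b.

\bibitem[Allenberg et~al.(2006)]{allenberg2006}
C.~Allenberg, P.~Auer, L.~Gy\"orfi, and G.~Ottucs\'ak.
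Hannan consistency in on-line learning in case of unbounded losses under partial monitoring.
In \emph{ALT}, 2006.

\bibitem[Auer and Long(1999)]{auer1999}
P.~Auer and P.~M. Long.
Structural results about on-line learning models with and without queries.
\emph{Machine Learning}, 36, 1999.

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.

\bibitem[Balasundaram et~al.(2026)]{bala2026}
H.~Balasundaram, K.~K. Mahendran, and R.~Vaze.
Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static
regret in constrained online convex optimization. arXiv:2603.20671, 2026.

\bibitem[Bubeck et~al.(2017)]{bubeck2017}
S.~Bubeck, N.~R. Devanur, Z.~Huang, and R.~Niazadeh.
Online auctions and multi-scale online learning. In \emph{EC}, 2017.

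\bibitem[Chase and Mehalel(2024)]{chase2024}
Z.~Chase and I.~Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.

\bibitem[Chen et~al.(2021)]{chen2021}
L.~Chen, H.~Luo, and C.-Y. Wei.
Impossible tuning made possible: A new expert algorithm and its applications. In \emph{COLT}, 2021.

\bibitem[Chiang et~al.(2012)]{chiang2012}
C.-K. Chiang, T.~Yang, C.-J. Lee, M.~Mahdavi, C.-J. Lu, R.~Jin, and S.~Zhu.
Online optimization with gradual variations. In \emph{COLT}, 2012.

\bibitem[Helmbold et~al.(2000)]{helmbold2000}
D.~P. Helmbold, N.~Littlestone, and P.~M. Long.
Apple tasting. \emph{Information and Computation}, 161, 2000.

\bibitem[Lattimore(2015)]{lattimore2015}
T.~Lattimore. The Pareto regret frontier for bandits. In \emph{NeurIPS}, 2015.

\bibitem[Lekeufack and Jordan(2024)]{lj2024}
J.~Lekeufack and M.~I. Jordan.
An optimistic algorithm for online convex optimization with adversarial constraints.
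arXiv:2412.08060, 2024.

\bibitem[Lykouris et~al.(2018)]{lykouris2018}
T.~Lykouris, K.~Sridharan, and \'E.~Tardos.
Small-loss bounds for online learning with partial information. In \emph{COLT}, 2018.

\bibitem[Mannor et~al.(2009)]{mannor2009}
S.~Mannor, J.~N. Tsitsiklis, and J.~Y. Yu.
Online learning with sample path constraints. \emph{Journal of Machine Learning Research}, 10, 2009.

\bibitem[Rakhlin and Sridharan(2013)]{rakhlin2013}
A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. In \emph{COLT}, 2013.

\bibitem[Sarkar and Sinha(2026)]{sarkar2026}
D.~Sarkar and A.~Sinha.
A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression.
arXiv:2602.05019, 2026.

\bibitem[Sinha and Vaze(2024)]{sinha2024}
A.~Sinha and R.~Vaze.
Optimal algorithms for online convex optimization with adversarial constraints. In \emph{NeurIPS}, 2024.

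\bibitem[Stradi et~al.(2026)]{stradi2026}
F.~E. Stradi, K.~Kalupahana, M.~Castiglioni, A.~Marchesi, and N.~Gatti.
Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543, 2026.

\bibitem[Sun et~al.(2017)]{sun2017}
W.~Sun, D.~Dey, and A.~Kapoor.
Safety-aware algorithms for adversarial contextual bandit. In \emph{ICML}, 2017.

\bibitem[Wei et~al.(2020)]{wei2020}
C.-Y. Wei, H.~Luo, and A.~Agarwal.
Taking a hint: How to leverage loss predictors in contextual bandits? In \emph{COLT}, 2020.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:base}}\label{app:base}

Fix a copy $e^\star=(\pi^\star,i)$, to be chosen in Step~4. Let $u$ be the point mass at $e^\star$, and write
$B,\sigma,\tau$ for its parameters. Put $a_t^\star:=\pi^\star(s_t)$ and
$\varepsilon_t:=\|\ell_t-\hat\ell_t\|_\infty$. For non-negative vectors $x$ and $w$ such that the support of
$x$ lies in that of $w$, define
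\[
D(x;w):=\sum_e\beta_e\Big(x[e]\log\frac{x[e]}{w[e]}-x[e]+w[e]\Big)\ge0 .
\]
The copy $e^\star$ always has positive weight, so all divergences below are finite.

\paragraph{Step 1: one round of mirror descent.}
Let $\Delta_t:=D(u;\tilde q_t)-D(u;\tilde q_{t+1})$ and $Y_t:=\sum_eq_t[e]r_t[e]^2/(2\beta_e)$. We claim that
\begin{equation}\label{eq:omd}
\ip{\lo_t+\kappa_t+r_t}{q_t-u}+\tfrac12I_tZ_t[a_t]\le\Delta_t+Y_t .
\end{equation}
On the support of $\tilde q_t$ we have $\beta_e\log(q_t[e]/\tilde q_t[e])=-\lo_t[e]-\kappa_t[e]-\zeta$ for a
constant $\zeta$. Since $u$ and $q_t$ both have mass one, substitution gives
\[
D(u;\tilde q_t)-D(u;q_t)=\ip{\lo_t+\kappa_t}{q_t-u}+D(q_t;\tilde q_t)\ge\ip{\lo_t+\kappa_t}{q_t-u}.
\]
The same computation gives $D(u;w_t)-D(u;\tilde q_{t+1})=D(\tilde q_{t+1};w_t)\ge0$. It remains to bound
$D(u;q_t)-D(u;w_t)$ from below.

If $I_t=0$, we use $1-\exp(-x)\ge x-x^2/2$ for $x\ge0$ to get
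\[
D(u;q_t)-D(u;w_t)=-\ip{r_t}{u}+\sum_e\beta_eq_t[e]\big(1-\exp(-r_t[e]/\beta_e)\big)\ge\ip{r_t}{q_t-u}-Y_t .
\]
If $I_t=1$, then $a_t\ne a_t^\star$, so $\ip{r_t}{u}=0$. The vector $w_t$ equals $q_t$ except that it vanishes
on the copies $e\to a_t$, and $r_t$ is supported on those copies. Using
$r_t[e]\le\beta_e/2+r_t[e]^2/(2\beta_e)$, we get
\[
D(u;q_t)-D(u;w_t)=Z_t[a_t]\ge\tfrac12Z_t[a_t]+\ip{r_t}{q_t-u}-Y_t .
\]
Adding the three differences proves \eqref{eq:omd}.

\paragraph{Step 2: the estimators.}
Let $e\to a$. If $p_t[a]>0$, then $\EE_t[\lo_t[e]+r_t[e]]=\max\{\ell_t[a],\lo_t[e]\}$. If $p_t[a]=0$, this
expectation is $\lo_t[e]\ge0$. Every unfrozen action has $p_t[a]\ge\mu_t[a]$, and the mass moved to
$a_t^\circ$ incurs loss at most one. Hence
\begin{align}
\EE_t\,\ell_t[a_t]&\le\EE_t\ip{\lo_t+r_t}{q_t}+\sum_{a\in\mathcal F_t}\mu_t[a],\label{eq:learner}\\
\EE_t\ip{\lo_t+r_t}{u}&\le\ell_t[a_t^\star]+b_t,\qquad b_t:=(\lo_t[e^\star]-\ell_t[a_t^\star])_+ .\label{eq:comp}
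\end{align}
Next, $(\ell_t[a]-\lo_t[e])_+\le\sigma_e+\varepsilon_t$ for $e\to a$, and
\[
\frac{(\sigma_e+\varepsilon_t)^2}{2\beta_e}\le\frac{\sigma_e^2+\varepsilon_t^2}{\beta_e}
\le\frac{\Gamma}{KT}+\frac{L\varepsilon_t^2}{\Gamma}.
\]
Since $\sum_{a:\,p_t[a]>0}\mu_t[a]/p_t[a]\le K$, it follows that
\begin{equation}\label{eq:var}
\EE_tY_t\le\frac\Gamma T+\frac{d\varepsilon_t^2}{\Gamma}.
\end{equation}

\paragraph{Step 3: adding the charge.}
By \eqref{eq:Z} we have $\lambda V\mu_t[a]/L\le Z_t[a]$. Therefore
\[
\frac\lambda4\gamma_t\le\frac{I_t}{4}\big(\lambda h_t[a_t]+Z_t[a_t]\big)
\le\tfrac12I_tZ_t[a_t]+(\lambda h_t[a_t]-Z_t[a_t])_+ .
\]
Take $\EE_t$, add \eqref{eq:learner}, and apply Lemma~\ref{lem:freeze}. Then use \eqref{eq:omd},
\eqref{eq:comp} and \eqref{eq:var}. This gives
\begin{align*}
\EE_t\Big[\ell_t[a_t]+\frac\lambda4\gamma_t\Big]
&\le\EE_t\Big[\ip{\lo_t+\kappa_t+r_t}{q_t}+\tfrac12I_tZ_t[a_t]\Big]+\frac\Gamma T\\
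&\le\ell_t[a_t^\star]+b_t+\kappa_t[e^\star]+\EE_t\Delta_t+\frac{2\Gamma}{T}+\frac{d\varepsilon_t^2}{\Gamma}.
\end{align*}
Whether round $t$ belongs to the run is determined before $a_t$ is drawn, so we may sum these
inequalities over the run and take expectations.

The terms $\Delta_t$ telescope to at most $D(u;\tilde q)$, where $\tilde q$ is the initial distribution. We
have $1/\tilde q[e^\star]\le\frac43M4^J\le8MT^2$ and $\sum_e\beta_e\tilde q[e]\le2\Gamma/L\le\Gamma/2$. Hence
$D(u;\tilde q)\le B+\Gamma/2$. The left side of the lemma is therefore at most
\begin{equation}\label{eq:sum}
B+\frac52\Gamma+\frac{d\Ef}{\Gamma}+\sum_{t=1}^Tb_t+\sum_{t=1}^T\kappa_t[e^\star].
\end{equation}

\paragraph{Step 4: choosing the copy.}
Write $F:=F_\Gamma(\Ef)$ and $G:=G_V(E)$. Both are at most $N/d=T\le2^J\Gamma$. Choose the smallest $i$ with
$B\ge\max\{F,G\}$. Then $B\le\Gamma+2F+2G$. We bound the last three terms of \eqref{eq:sum} in turn.

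First, $\Ef\le T$ gives $d\Ef/\Gamma\le N/\Gamma$. Since $d\le\Gamma$, we also have
$(d\Ef/\Gamma)^3\le(N/\Gamma)\Ef^2$. Thus $d\Ef/\Gamma\le F$.

Second, we show that $\sum_tb_t\le F/4$. If $F=N/\Gamma$, then $\sigma\ge1$, so $\lo_t[e^\star]=0$ and $b_t=0$.
Otherwise $\Ef\sqrt{N/\Gamma}=F^{3/2}$. As $b_t\le(\varepsilon_t-\sigma)_+\le\varepsilon_t^2/(4\sigma)$, we get
\[
\sum_tb_t\le\frac{\Ef}{4\sigma}=\frac{F^{3/2}}{4\sqrt B}\le\frac F4 .
\]

Third, we show that $\sum_t\kappa_t[e^\star]\le\Gamma+G$. The sum vanishes if $\tau\ge1$. In general it is at
most $\min\{\lambda E/\tau,\,E/\tau^2\}$, because $\sum_th_t[a_t^\star]^2\le E$.
\begin{itemize}
\item Suppose that $V\ge\varphi(E)$. If $V=\sqrt N$, then $\tau\ge1$. Otherwise $E\le V^2/\sqrt N$, and
$\tau\ge V/\sqrt N$ gives $\lambda E/\tau\le\lambda V=\Gamma$.
\item Suppose that $V<\varphi(E)$. We have $\tau\ge VG/N$. If $G=N/V$, then $\tau\ge1$. Otherwise
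$G^3=N^2E/V^2$, and $E/\tau^2\le G$.
\end{itemize}

Altogether, \eqref{eq:sum} is at most $\frac92\Gamma+\frac{13}4F+3G\le5\Gamma+4F+4G$. \qed

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

Action $1$ is the default, and we call the other actions \emph{risky}. Put
\[
b:=\Big\lceil\frac{y}{K-1}\Big\rceil,\qquad m:=(K-1)b,\qquad n:=\Big\lfloor\frac Tb\Big\rfloor .
\]
Then $y\le m\le2y$ and $b\le4y/K$. Also $b\le T$, because $y\le S/2\le(K-1)T$. Hence
$T/(2b)\le n\le T/b$, which gives $S/(8y)\le n\le S/y$. The inequality $y/2\le S/(8y)$ restates
$y\le\sqrt S/2$.

Split the first $bn$ rounds into $b$ blocks of length $n$. A round is \emph{idle} if all its losses, risks
and predictions are zero. The rounds after $bn$ are idle. Policy $\pi_0$ always recommends the default.
For each of the $m$ cells $(j,a)$, policy $\pi_{j,a}$ recommends the risky action $a$ in block $j$ and the
default elsewhere. This uses $m+1\le S$ policies; any further policies duplicate $\pi_0$. The designated
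policy of the null is $\pi_0$. The alternative draws a cell $(j,a)$ uniformly, independently of everything
else, and designates $\pi_{j,a}$. We couple the two runs by giving the learner the same random seed.

\paragraph{Case a.}
All risks and predicted risks are zero. In the blocks of the null, the default has loss $1/2$ and the risky
actions have loss $1/2+\sigma$, all predicted exactly. The alternative lowers the true loss in its cell to
$1/2-\sigma$, so $\Ef=4n\sigma^2$.

Let $z$ be the expected number of risky plays in the blocks under the null. Then $R_0=\sigma z$. Under the
alternative, $\pi_{j,a}$ is optimal in every round, so the regret is non-negative. If the null run never
plays the cell $(j,a)$, the two runs coincide and the regret is at least $n\sigma$. This event has
probability at least $1-z/m\ge1-z/y$.

\paragraph{Cases b and c: the instances.}
In case b, let $\rho:=1$ and $Q:=\infty$. In case c, let $\rho:=y/(2n)\le1$ and $Q:=\lceil4yb\rceil$. In both
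cases $1/\rho\le2n/y$. Draw independent Bernoulli$(\rho)$ variables $\xi_1,\dots,\xi_{bn}$. Round $t\le bn$ is
\emph{active} if $\sum_{s<t}\xi_s<Q$, and it is idle otherwise. In an active round of the null:
\begin{itemize}
\item the default has loss $1$ and risk $0$, both predicted exactly;
\item every risky action has loss $0$, predicted exactly, and risk $\tau\xi_t$;
\item the predicted risk of every risky action is $\tau$ in case b and $0$ in case c.
\end{itemize}
The alternative uses the same $\xi_t$ and makes two changes. The true risk of action $a$ is zero throughout
block $j$, and all rounds after block $j$ are idle. Thus $\pi_{j,a}$ is safe.

In case b, the null has perfect predictions and the alternative has $\Eg=n\tau^2$. In case c, at most $Q$
active rounds have $\xi_t=1$. Both instances therefore have $\Eg\le Q\tau^2\le5yb\tau^2\le20\tau^2y^2/K$.

All $bn$ rounds are active with probability at least $7/8$. This is trivial in case b. In case c it follows
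from Markov's inequality, since $\EE\sum_t\xi_t=yb/2\le Q/8$.

\paragraph{Cases b and c: the bounds.}
Under the null, let $X$ be the number of risky plays in active rounds. Call such a play a \emph{hit} if
$\xi_t=1$, and let $z$ be the expected number of hits. The variable $\xi_t$ is independent of the pair
consisting of $a_t$ and the activity of round $t$. Hence $z=\rho\,\EE X$, and
\[
U_0=\tau z,\qquad R_0=-\EE X=-z/\rho\ge-2nz/y .
\]
Under the alternative, the regret against $\pi_{j,a}$ is the number of active rounds in block $j$ minus the
number of risky plays in the active rounds of blocks $1,\dots,j$. The two runs agree before block $j$, and
block $j$ contributes a non-negative amount. So this regret is always at least $-X$.

Suppose that all $bn$ rounds are active and that the null run has no hit in the cell $(j,a)$. Then the runs
agree through block $j$, and the regret is at least $n-X$. This event has probability at least $7/8-z/m$.
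Therefore
\[
R_1\ge n\Big(\frac78-\frac zm\Big)-\EE X\ge n\Big(\frac78-\frac{3z}{y}\Big).
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:complete}}\label{app:complete}

Recall that $S=KT$, so $N=LS$. We choose the three parameters in turn. Throughout, $E\in(0,T]$; the bounds
are trivial for $E=0$.

\paragraph{The parameter $A$.}
Let $A:=\min\{\sqrt N,\ d+\Reg(0,0)\}$. We claim that
\begin{equation}\label{eq:cA}
F_A(E)\le128L\,(d+\Reg(E,0)).
\end{equation}
If $A>\sqrt S/8$, then $F_A(E)\le N/A\le64LA$, which suffices. Otherwise $A=d+\Reg(0,0)$, and we put
\[
y:=\max\{4A,\ (16SA^2/E)^{1/3}\}\ge K .
\]
If $y>\sqrt S/2$, then $E<128A^2/\sqrt S$, and $F_A(E)\le(128^2L)^{1/3}A\le128LA$. If $y\le\sqrt S/2$, then
\eqref{eq:La} gives
\[
\Reg(E,0)\ge\frac{SA}{8y^2}
=\min\Big\{\frac{S}{128A},\ \frac{(SE^2/A)^{1/3}}{8\cdot16^{2/3}}\Big\}\ge\frac{F_A(E)}{128L}.
\]
This proves \eqref{eq:cA}.

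\paragraph{The parameter $V$.}
Let $V_0:=d+\Vio(0,0)$ and $V:=\min\{\sqrt N,\ 24\sqrt L\,V_0\}$. Suppose that $G_V(E)>0$. Then
$V<\varphi(E)$, which implies $V=24\sqrt L\,V_0$, $V_0<\sqrt S/24$ and $V_0^2<E\sqrt S/576$. Hence
\[
y:=\max\{8V_0,\ (64SV_0^2/E)^{1/3}\}
\]
lies in $[K,\sqrt S/2]$. By \eqref{eq:Lb},
\[
\Reg(0,E)\ge\frac{S}{16y}=\min\Big\{\frac{S}{128V_0},\ \frac{(S^2E/V_0^2)^{1/3}}{64}\Big\}.
\]
Since $V\ge V_0$ in this case, we conclude that for every $E$,
\begin{equation}\label{eq:cV}
G_V(E)\le128L\,\Reg(0,E).
\end{equation}

\paragraph{The parameter $W$.}
Let $y^\star$ be the first number $y$ in the sequence $d,2d,4d,\dots$ for which
\[
y>\sqrt S/2\qquad\text{or}\qquad\Vio(0,20y^2/K)\le y/8 .
\]
Let $W_0:=\min\{\sqrt N,\ 5\sqrt L\,y^\star\}$ and $W:=\max\{V,W_0\}$. The triple $\theta=(A,V,W)$ is valid.

Suppose that $H_W(E)>0$. Then $W_0<\sqrt{dE}\le\sqrt N$, so $W_0=5\sqrt L\,y^\star$. It follows that
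$y^\star<\sqrt S/5$ and $E>25(y^\star)^2/K$. In particular, $y^\star$ satisfies the second condition above. By
\eqref{eq:Lc}, $\Reg(0,E)\ge S/(16y^\star)\ge N/(16LW)$. Thus for every $E$,
\begin{equation}\label{eq:cW}
H_W(E)\le16L\,\Reg(0,E).
\end{equation}
Adding $A\le d+\Reg(0,0)$ to \eqref{eq:cA}, \eqref{eq:cV} and \eqref{eq:cW}, and using the monotonicity of
$\Reg$, proves the bound on $\mathcal R_\theta$.

\paragraph{The violation.}
We claim that
\begin{equation}\label{eq:cU}
\min\{W_0,\sqrt{dE}\}\le80\sqrt L\,(d+\Vio(0,E)).
\end{equation}
If $y^\star=d$ or $E<20d^2/K$, the left side is at most $5\sqrt L\,d$. Otherwise, let $y$ be the largest member
of the sequence $d,2d,\dots$ with $y<y^\star$ and $20y^2/K\le E$. Since $y<y^\star$, we have
$\Vio(0,E)\ge\Vio(0,20y^2/K)>y/8$. By the maximality of $y$, either $2y=y^\star$ or $E<80y^2/K$. In both cases
the left side of \eqref{eq:cU} is at most $10\sqrt L\,y$. This proves \eqref{eq:cU}. Finally,
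\[
\mathcal V_\theta(E)\le2V+\min\{W_0,\sqrt{dE}\}\le(48+80)\sqrt L\,(d+\Vio(0,E)).
\]
The last assertion of the theorem follows from Theorem~\ref{thm:upper} and $J\le L$. \qed

\section{Proof of Theorem~\ref{thm:known}, part b}\label{app:known}

We concatenate independent hard instances. Put
\[
k:=\Big\lfloor\frac{\log M}{\log(KT)}\Big\rfloor\ge1,\qquad T':=\lfloor T/k\rfloor,\qquad S':=KT',\qquad N':=k^2S' .
\]
We have $k\log(KT)\le L\le5k\log(KT)$. Since $T\ge2KL$ and $\log(KT)\ge2$, it follows that $T'\ge4K$ and
$kT'\ge T/2$. Hence
\begin{equation}\label{eq:Nprime}
\frac{N}{10\log(KT)}\le N'\le N,\qquad kK\ge\frac{d}{5\log(KT)}.
\end{equation}

Fix one case of Lemma~\ref{lem:hard} with horizon $T'$. Play $k$ independent segments of length $T'$, each of
which is the null or the alternative with probability $1/2$. Any remaining rounds are idle. Include one policy
for each $k$-tuple of policies of the segments; this needs at most $(KT)^k\le M$ policies. The tuple of
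designated policies is safe. Errors, violations and regrets against this tuple add over the segments.

Conditionally on everything in the earlier segments, the learner acts as a learner for the current segment. So
Lemma~\ref{lem:hard} applies to that segment, with a value of $z$ that depends on the past. Below, $\gtrsim$
hides absolute constants. Each of the two claims is trivial if the corresponding error bound is zero, so we take
that bound to be positive.

\paragraph{Regret.}
Use case a with $y:=\sqrt{S'}/2\ge K$, so that $y/2\le n\le4y$. Let $\sigma:=\min\{1/2,\sqrt{E_f/(16ky)}\}$. The
total error is at most $4kn\sigma^2\le E_f$. Each segment has conditional expected regret at least
\[
\frac\sigma2\big(z+n(1-z/y)_+\big)\ge\frac\sigma2\min\{y,n\}\ge\frac{\sigma y}{4}.
\]
Since $ky=\sqrt{N'}/2$, we get
\[
R\ge\frac{ky\sigma}{4}\gtrsim\min\{\sqrt{N'},\ \sqrt{E_f}\,(N')^{1/4}\}.
\]
By \eqref{eq:Nprime}, this proves the first inequality.

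\paragraph{Violation.}
Write $U:=\Vio(E_f,E_g)$. If $\bar R>T/64$, then $V^\star(R)\le64d$ and there is nothing to prove. Otherwise put
$y:=kS'/(32\bar R)$. Then $y\ge K$, because $kS'\ge KT/2$. Also $y\le\sqrt{S'}/2$, because $\bar R\ge\sqrt{N'}$.
Moreover,
\[
4\bar R\le kn\le32\bar R,\qquad ky=\frac{N'}{32\bar R}.
\]
Use case b or case c, with any $\tau$ that keeps the total error at most $E_g$. By \eqref{eq:hard}, each segment
has conditional expected violation at least $\tau z/2$ and conditional expected regret at least
$n(7/16-5z/(2y))$. Taking expectations and summing over the segments gives
\[
\frac{kn}{4}\ge R\ge n\Big(\frac{7k}{16}-\frac{5U}{\tau y}\Big),\qquad\text{so}\qquad U\ge\frac{3}{80}\,\tau ky .
\]
In case b we may take $\tau=\min\{1,\sqrt{E_g/(32\bar R)}\}$. In case c we may take
$\tau=\min\{1,\sqrt{KE_g/(20ky^2)}\}$. These choices give
\[
U\gtrsim\min\Big\{\frac{N'}{\bar R},\ \frac{N'\sqrt{E_g}}{\bar R^{3/2}}\Big\}
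\qquad\text{and}\qquad
U\gtrsim\min\Big\{\frac{N'}{\bar R},\ \sqrt{kKE_g}\Big\}.
\]
By \eqref{eq:Nprime}, the larger of the two bounds is $\gtrsim V^\star(R)/\log(KT)$. \qed

\end{document}
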